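\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]

\title{Robust censored regression with $\ell_1$-norm regularization:\\
a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $\ell_1$-penalized Stute estimator of Beyhum and Van Keilegom for censored linear regression with outliers. Their main theorem asserts that it has the same normal limit as Stute's estimator on uncontaminated data. We give a short proof based on the first-order condition of the estimator and on a coupling of the Kaplan-Meier weights. It needs no lasso theory and tolerates more outliers. The proof isolates a clipping term that the original statement overlooks. This term vanishes under the bound on the largest weight that the original proof relies on, and in particular when follow-up extends beyond the support of the response. In general, the conclusion of the theorem holds if and only if the term is negligible. We give an exponential model that satisfies all the original assumptions and in which it is not. The theorem therefore needs a correction, and our proof covers every model in which it is true.
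\end{abstract}

\section{Introduction}

The subject of this paper is a linear regression whose response is both contaminated and right-censored. The response is
\begin{equation}\label{model}
T_i=X_i^\top\beta+\alpha_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with covariates $X_i\in\R^p$ of fixed dimension, an error $\xi_i$, and a shift $\alpha_i$ of arbitrary size. The shift is nonzero with a small probability $\pi_\alpha$, in which case $i$ is an outlier. Given censoring times $C_i$, one observes $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$.

Beyhum and Van Keilegom \cite{BVK} estimate $\beta$ by Kaplan-Meier weighted least squares with an $\ell_1$ penalty on the shifts. Their main result \cite[Theorem 2.2]{BVK} states that this estimator is asymptotically normal, with the variance that Stute's estimator \cite{S93,S96} has in the absence of outliers. The proof goes through eleven lemmas. It estimates the $n$-dimensional vector of shifts by lasso arguments (a cone condition, a compatibility constant and an $\ell_1$ error bound), compares Kaplan-Meier products factor by factor, and imports a bound on the largest Kaplan-Meier weight.

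We work instead with the $p$-dimensional equation that the estimator solves. In this equation each residual is clipped, so the shifts never have to be estimated. The effect of the outliers on the weights is controlled by running one random walk on two samples. The only outside results used are Stute's law of large numbers and central limit theorem for uncontaminated data, which \cite{BVK} uses too. The outliers contribute an error of order $n^{(1-\pi_{uc}+3\lambda_0)/2}\norm{X}_\infty\pi_\alpha$, in the notation of Section \ref{sec.est}. The exponent of $n$ is half of that in \cite{BVK}.

The statement itself has to be corrected: \emph{as printed, Theorems 2.1 and 2.2 of \cite{BVK} are false}, even without outliers (Example 2 below). The penalty also clips regular observations that carry a large weight, and this can create a bias of larger order than $n^{-1/2}$. In \cite{BVK} this possibility is excluded by Lemma B.2, the bound on the largest weight, which does not follow from the assumptions made there. We add one condition, which says that the clipping is negligible. It holds whenever the conclusion of that lemma does, and we show that it is necessary. Hence no valid case of the theorem is lost. The two-step estimator of \cite{BVK} is not treated here.

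\medskip
\noindent\textbf{Related literature.} The closest work is \cite{BVK}, whose arXiv version is the one we cite throughout, together with its uncensored predecessor \cite{B20}. We know of no other proof of the theorem. That an $\ell_1$ penalty on mean shifts produces Huber's estimator is known from \cite{Gan07,SO11}. The bias of Huber regression with a diverging threshold is studied, without censoring, in \cite{SZF20}. The convexity argument by which we localize the estimator is standard (see e.g. \cite{HP93}).

On the side of survival analysis, our random walk is a probabilistic reading of Efron's redistribution to the right \cite{E67} (see also \cite{SB23}). Lemma \ref{weights}(i) is a conditional form of an inequality of Mauro \cite{M85}, and we prove it directly. The necessity part uses the counting process martingales of \cite{Gill80}. We are not aware of earlier versions of the stability bound in Lemma \ref{weights}(ii) or of Theorem \ref{sharp}.

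\medskip
\noindent\textbf{Outline.} Section \ref{sec.est} contains the setting, the results and the counterexample. Appendix \ref{app.stute} recalls Stute's theorems. The proof of asymptotic normality consists of Appendix \ref{app.km} and Section \ref{sec.main}. Section \ref{sec.sharp} serves only to show that the added condition cannot be weakened.

\medskip
\noindent\textbf{Notation.} We write $\norm{\cdot}_q$ for the entrywise $\ell_q$-norm and $\norm{\cdot}_{\rm op}$ for the operator norm. Dropping the index stacks the observations, as in $\xi=(\xi_1,\dots,\xi_n)^\top$. The right endpoint of the support of a random variable $Z$ is $\tau_Z$, and $x_+=\max(x,0)$. ``With probability approaching one'' is abbreviated w.p.a.1.

\section{Estimation results}\label{sec.est}

\subsection{Probabilistic framework}

As in \cite{BVK}, the law of $(C_i,X_i,\xi_i)$ is fixed, the shifts may depend on $n$, and $\pi_\alpha=\P(\alpha_1\ne0)\to0$. The law of $Y_i$ is continuous. Let $J=\{i:\alpha_i\neq0\}$. The \emph{clean sample} is given by $\tilde T_i=T_i-\alpha_i$, $\tilde Y_i=\min(\tilde T_i,C_i)$ and $\tilde\delta_i=1_{\{\tilde T_i\le C_i\}}$, and a tilde marks any quantity computed from it. Put
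\[
G(t)=\P(C_1\le t),\quad K(t)=\P(C_1\ge t),\quad H(t)=\P(\tilde Y_1\le t),\quad \pi_{uc}=\P(\tilde\delta_1=1).
\]
Since $\P(\tilde Y_1=t)\le\pi_\alpha\to0$, the function $H$ is continuous. So, almost surely, neither sample has ties.

\subsection{Main estimator}

We index the Kaplan-Meier weights by observation rather than by rank. With $R_i=\#\{j:Y_j\ge Y_i\}$, they are $w_i=\delta_iv_i$, where
\begin{equation}\label{km}
v_i=\frac1{R_i}\prod_{j:\,Y_j<Y_i,\ \delta_j=1}\frac{R_j-1}{R_j}
=\frac1n\prod_{j:\,Y_j<Y_i,\ \delta_j=0}\frac{R_j}{R_j-1}.
\end{equation}
The two forms agree because $\prod_{j:Y_j<Y_i}R_j/(R_j-1)=n/R_i$. The first shows that $v_i\le1/R_i$. The estimator of \cite{BVK} is any
\begin{equation}\label{estimator}
(\widehat\beta,\widehat\alpha)\in\argmin_{b\in\R^p,\ a\in\R^n}\ \sum_{i=1}^nw_i(Y_i-X_i^\top b-a_i)^2+\lambda\sum_{i=1}^n\sqrt{w_i}\,|a_i|.
\end{equation}
For a weight $u\ge0$ and a residual $e$, split $ue$ into a retained and a clipped part:
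\[
f_\lambda(u,e)=\sign(e)\min\big(u|e|,\lambda\sqrt u/2\big),\qquad g_\lambda(u,e)=ue-f_\lambda(u,e).
\]
As a function of $e$, $f_\lambda$ is nondecreasing and $u$-Lipschitz. As functions of $u$, both $f_\lambda$ and $g_\lambda$ are $|e|$-Lipschitz, because the slope of the minimum lies in $[0,|e|]$.

Minimizing \eqref{estimator} in $a_i$ is soft thresholding and gives $w_i(Y_i-X_i^\top\widehat\beta-\widehat\alpha_i)=f_\lambda(w_i,Y_i-X_i^\top\widehat\beta)$. Moreover $Y_i=T_i$ whenever $w_i>0$. The first-order condition in $b$ therefore reads
\begin{equation}\label{score}
S(\widehat\beta-\beta)=0,\qquad\text{where}\quad S(h)=\sum_{i=1}^nX_i\,f_\lambda(w_i,\xi_i+\alpha_i-X_i^\top h).
\end{equation}
This is the only property of the estimator that we use. We shall compare $S(0)$ with its clean counterpart $U_n-D_n$, where
\[
U_n=\sum_{i=1}^n\tilde w_iX_i\xi_i,\qquad D_n=\sum_{i=1}^nX_i\,g_\lambda(\tilde w_i,\xi_i).
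\]
Here $U_n$ is the score of Stute's estimator and $D_n$ is the part of it removed by clipping.

\subsection{Assumptions}

The following three assumptions, and Stute's integrability conditions (Assumption \ref{a.stute}), make up the setting of \cite{BVK}.

\begin{Assumption}\label{a.dgp}
(i) For each $n$, the vectors $(C_i,X_i,\xi_i,\alpha_i)$ are i.i.d.; (ii) $\E[X_1\xi_1]=0$; (iii) $\Sigma_X=\E[X_1X_1^\top]$ is finite and positive definite; (iv) $\norm\xi_\infty=o_P(n^t)$ for every $t>0$.
\end{Assumption}

\begin{Assumption}\label{a.pen}
The penalty level is $\lambda=n^{\lambda_0-\widehat\pi_{uc}/2}$, with a constant $\lambda_0>0$ and $\widehat\pi_{uc}=n^{-1}\sum_i\delta_i$.
\end{Assumption}

\begin{Assumption}\label{a.cens}
(i) $C_1$ and $(X_1,\xi_1,\alpha_1)$ are independent; (ii) $\tau_{C_1}=\infty$ or $\tau_{\tilde T_1}<\tau_{C_1}$.
\end{Assumption}

Let $r_n=n^{(1-\pi_{uc}+3\lambda_0)/2}\norm X_\infty\pi_\alpha$. We limit the contamination by one of the conditions
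\begin{itemize}
\item[(A$'$)] $r_n=o_P(1)$;
\item[(B$'$)] $\sqrt n\,r_n=o_P(1)$.
\end{itemize}
They are implied by conditions (A) and (B) of \cite{BVK}, respectively. Indeed, (A) is (A$'$) with $\sqrt{\pi_\alpha}$ in place of $\pi_\alpha$, and (B) is (B$'$) with the exponent in $r_n$ doubled.

\medskip
\noindent\textbf{Example 1.} For bounded covariates, (B$'$) allows on average $n\pi_\alpha=o(n^{(\pi_{uc}-3\lambda_0)/2})$ outliers, against $o(n^{\pi_{uc}-1/2-3\lambda_0})$ under (B). The number of outliers may thus diverge even when most observations are censored.

\medskip
The condition that we add is
\begin{itemize}
\item[(D)] $\sqrt n\,D_n=o_P(1)$.
\end{itemize}
It will be seen to follow from
\begin{itemize}
\item[(W)] $\norm{\tilde w}_\infty=O_P(n^{\lambda_0-\pi_{uc}})$,
\end{itemize}
which is a special case of the bound asserted in \cite[Lemma B.2]{BVK}.

\subsection{Convergence results}

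The first result is an expansion of the estimator, for which no added condition is needed.

\begin{Theorem}\label{expansion}
Under Assumptions \ref{a.dgp}--\ref{a.cens}, \ref{a.stute} and condition {\rm(A$'$)}, there are random matrices $Q_n\xrightarrow{\P}\Sigma_X$ such that
\begin{equation}\label{exp}
Q_n(\widehat\beta-\beta)=U_n-D_n+O_P(r_n).
\end{equation}
If {\rm(W)} holds, as it does whenever $\tau_{\tilde T_1}<\tau_{C_1}$, then $D_n=0$ w.p.a.1 and $\norm{\widehat\beta-\beta}_2=O_P(\max(n^{-1/2},r_n))$.
\end{Theorem}

Since $U_n=O_P(n^{-1/2})$, it follows from \eqref{exp} that $\widehat\beta-\beta$ has the rate claimed in \cite[Theorem 2.1]{BVK} exactly when $D_n$ has it. Next comes the main theorem.

\begin{Theorem}\label{an}
Under Assumptions \ref{a.dgp}--\ref{a.cens}, \ref{a.stute} and conditions {\rm(B$'$)} and {\rm(D)},
\begin{equation}\label{clt}
\sqrt n(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma_X^{-1}\Sigma\Sigma_X^{-1}),
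\end{equation}
with $\Sigma$ as in Appendix \ref{app.stute}. Condition {\rm(D)} is automatic under {\rm(W)}, and in particular when $\tau_{\tilde T_1}<\tau_{C_1}$.
\end{Theorem}

\subsection{Necessity of condition (D)}

Let $\eta=1-\pi_{uc}+2\lambda_0$, and define
\[
\zeta_{ni}=X_i\sign(\xi_i)\Big(|\xi_i|-\tfrac12\sqrt{n^\eta K(\tilde T_i)}\Big)_+,\qquad d_n=\E[\zeta_{n1}].
\]
The vector $d_n$ is deterministic and does not involve the outliers.

\begin{Theorem}\label{sharp}
Under Assumptions \ref{a.dgp}--\ref{a.cens}, \ref{a.stute} and condition {\rm(B$'$)}, we have $D_n=d_n+o_P(n^{-1/2})$. Moreover, the convergence \eqref{clt}, condition {\rm(D)} and the condition $\sqrt n\,d_n\to0$ are equivalent.
\end{Theorem}

These three equivalent statements can fail.

\medskip
\noindent\textbf{Example 2.} Take $p=1$, $X_i=1$, $\beta=1$ and $\alpha_i=0$. Let $T_i=1+\xi_i$ be exponential with mean $1$, and let $C_i-2$ be exponential with mean $2$, independent of $T_i$. Choose any $\lambda_0\le1/10$, for instance the value $10^{-4}$ used in \cite{BVK}. Then $\norm\xi_\infty=O_P(\log n)$ and $\tau_{C_1}=\infty$, and (A) and (B) are trivial. Assumption \ref{a.stute} holds because $1/K(t)\le e^{t/2}$ and $\sqrt{\Gamma(t)}\le e^{3t/4}$ for $t\ge0$. So all the assumptions of \cite{BVK} are met.

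Here $1-\pi_{uc}=\E[e^{-C_1}]=e^{-2}/3<1/20$, so $\eta<1/4$. For large $n$ we have $\zeta_{n1}\ge0$, since $\xi_1<0$ implies $|\xi_1|\le1$ and $K(T_1)=1$. If $T_1\ge2+2\eta\log n$, then $n^\eta K(T_1)\le1\le\xi_1$ and $\zeta_{n1}\ge1/2$. Hence
\[
\sqrt n\,d_n\ge\tfrac12e^{-2}n^{1/2-2\eta}\to\infty .
\]
By Theorems \ref{expansion} and \ref{sharp}, $\sqrt n(\widehat\beta-\beta)\to-\infty$ in probability. This contradicts Theorems 2.1 and 2.2 of \cite{BVK}. It also shows that (W), and with it Lemma B.2 of \cite{BVK}, fails in this model. The penalty is tuned to the overall proportion of uncensored observations, which exceeds $0.95$, whereas the proportion in the upper tail is only $2/3$.

\appendix

\section{Technical conditions and asymptotic variance}\label{app.stute}

Let $\Gamma(t)=\int_{(-\infty,t)}\{(1-H(s))K(s)\}^{-1}dG(s)$. The conditions of \cite{S96}, which form Assumption A.1 of \cite{BVK}, can be written as follows. As responses may be negative, integrals over time start at $-\infty$.

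\begin{Assumption}\label{a.stute}
$\E\big[\norm{X_1\xi_1}_2^2/K(\tilde T_1)\big]<\infty$ and $\E\big[\norm{X_1\xi_1}_2\,\Gamma(\tilde T_1)^{1/2}\big]<\infty$.
\end{Assumption}

Assumption \ref{a.cens} and the continuity of $H$ imply that $\tilde T_1<\tau_{\tilde T_1}\le\tau_{C_1}$, and hence $H(\tilde T_1)<1$, almost surely. With $\gamma(s)=\E[X_1\xi_11_{\{\tilde T_1>s\}}]/(1-H(s))$, let $\Sigma$ be the covariance matrix of
\[
\frac{\tilde\delta_1X_1\xi_1}{K(\tilde Y_1)}+(1-\tilde\delta_1)\gamma(\tilde Y_1)-\int_{(-\infty,\tilde Y_1)}\gamma(s)\frac{dG(s)}{K(s)}.
\]
Under Assumptions \ref{a.dgp}, \ref{a.cens} and \ref{a.stute}, the Theorem of \cite{S93} and Theorem 1.1 of \cite{S96}, applied to the clean sample with covariate $(X_i,\xi_i)$, state that
\begin{equation}\label{stute}
\sum_{i=1}^n\tilde w_iX_iX_i^\top\xrightarrow{\P}\Sigma_X,\qquad \sqrt n\,U_n\xrightarrow{d}\mathcal N(0,\Sigma).
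\end{equation}
Neither statement involves the outliers or the penalty.

\section{Some results on the Kaplan-Meier weights}\label{app.km}

Let $\F$ be the $\sigma$-field generated by all the $(X_i,\xi_i,\alpha_i)$. Given $\F$, the responses of both samples are fixed and the $C_i$ are i.i.d. Recall that a binomial variable $B$ with parameters $m$ and $q>0$ satisfies
\begin{equation}\label{binom}
\E\Big[\frac{m+1}{B+1}\Big]=\frac{1-(1-q)^{m+1}}q\le\frac1q.
\end{equation}

\begin{Lemma}\label{product}
Let $\Pi(t)=\prod_{j:\,Y_j<t,\ \delta_j=0}(1+1/R_j)$. If $K(t)>0$, then $\E[\Pi(t)\mid\F]\le1/K(t)$. The same holds for the clean sample, and for either sample with a given observation deleted.
\end{Lemma}

\begin{proof}
Condition on $\F$. Let $t_1<\dots<t_{L-1}$ be the responses below $t$, and put $t_0=-\infty$ and $t_L=t$. Let $m_k$ count the $j$ with $T_j\ge t_k$ and $C_j\ge t_{k-1}$, and let $B_k$ count those among them with $C_j\ge t_k$. The observations censored in $[t_{k-1},t_k)$ have $R_j=m_k,m_k-1,\dots,B_k+1$. Their factors telescope, so
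\[
\Pi(t)=\prod_{k=1}^L\frac{m_k+1}{B_k+1}.
\]
The values $\min(C_j,t_{k-1})$ determine $m_k$ and the first $k-1$ factors. Given these values, $B_k$ is binomial with parameters $m_k$ and $K(t_k)/K(t_{k-1})$. Now apply \eqref{binom} for $k=L,\dots,1$.
\end{proof}

\begin{Lemma}\label{weights}
Under Assumptions \ref{a.dgp}(i) and \ref{a.cens}(i):
\begin{itemize}
\item[(i)] $\E[w_i\mid\F]\le1/n$ and $\E[\tilde w_i\mid\F]\le1/n$;
\item[(ii)] $\E\norm{w-\tilde w}_1\le4\pi_\alpha(1+\log n)$;
\item[(iii)] if $\tau_{\tilde T_1}<\tau_{C_1}$, then $\norm{\tilde w}_\infty=O_P(1/n)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{km}, $nv_i$ is the product $\Pi(Y_i)$ computed from the sample without $i$. Lemma \ref{product} gives
\begin{equation}\label{vbound}
\E[v_i\mid\F,C_i]\le\frac1{nK(Y_i)},
\end{equation}
and likewise for $\tilde v_i$. Given $\F$, the event $\delta_i=1$ has probability $K(T_i)$, and on it $Y_i=T_i$. This proves (i).

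For (ii), fix the data and draw $I_1,I_2,\dots$ independently and uniformly from $\{1,\dots,n\}$. A walk starts at $I_1$. At step $s\ge 2$, it moves from its position $j$ to $I_s$ if $\delta_j=0$ and $Y_{I_s}>Y_j$, and otherwise it stays. When it leaves $j$, it goes to one of the $R_j-1$ larger observations uniformly. The probability $p_i$ that it ever visits $i$ thus satisfies
\[
p_i=\frac1n+\sum_{j:\,Y_j<Y_i,\ \delta_j=0}\frac{p_j}{R_j-1}.
\]
By \eqref{km} and induction on the rank, $p_i=v_i$. So $w_i$ is $\delta_i$ times the probability that the walk ends at $i$.

Run the walk on the clean sample too, with the same $I_1,I_2,\dots$. The samples agree outside $J$, so the two walks end at the same point outside $J$ unless one of them visits $J$. Therefore
\[
\norm{w-\tilde w}_1\le2\sum_{i\in J}(v_i+\tilde v_i).
\]
We have $v_i\le1$, $K(Y_i)\ge K(C_i)$ and $\P(K(C_i)\le x)\le x$ for $x\in[0,1]$. Hence \eqref{vbound} yields
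\[
\E[v_i\mid\F]\le\int_0^1\min\Big(1,\frac1{nx}\Big)dx=\frac{1+\log n}n,
\]
and likewise for $\tilde v_i$. As $J$ is $\F$-measurable with mean size $n\pi_\alpha$, (ii) follows.

Finally, comparing the factors of \eqref{km} with those of $\tilde\Pi$ gives
$n\tilde v_i\le\tilde\Pi(\tilde Y_i)\prod_{r\ge2}r^2/(r^2-1)\le2\tilde\Pi(\tau_{\tilde T_1})$ for all $i$. Since $K(\tau_{\tilde T_1})>0$, Lemma \ref{product} proves (iii).
\end{proof}

\section{Proofs}

\subsection{Proof of Theorems \ref{expansion} and \ref{an}}\label{sec.main}

We have $\widehat\pi_{uc}\le1$ and $\widehat\pi_{uc}-\pi_{uc}=O_P(n^{-1/2}+\pi_\alpha)$, so that
\begin{equation}\label{lambda}
n^{\lambda_0}\le\sqrt n\,\lambda\le n^{(1-\pi_{uc}+3\lambda_0)/2}\qquad\text{w.p.a.1}.
\end{equation}
Since $\norm X_\infty$ is bounded away from zero w.p.a.1, (A$'$) implies $\pi_\alpha\log n\to0$.

\medskip
\noindent\emph{Step 1: the score at the true parameter.} In $S(0)$, first remove the shifts, using $|f_\lambda(u,e)|\le\lambda\sqrt u/2$. Then replace $w$ by $\tilde w$, using the Lipschitz property in $u$. This gives
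\[
\norm{S(0)-(U_n-D_n)}_\infty\le\norm X_\infty\Big(\lambda\sum_{i\in J}\sqrt{w_i}+\norm\xi_\infty\norm{w-\tilde w}_1\Big).
\]
The sum over $J$ has mean at most $\sqrt n\,\pi_\alpha$, by Lemma \ref{weights}(i) and Jensen's inequality. The second term in parentheses is $O_P(n^{\lambda_0}\pi_\alpha)$, by Lemma \ref{weights}(ii) and Assumption \ref{a.dgp}(iv). By \eqref{lambda},
\begin{equation}\label{step1}
S(0)=U_n-D_n+O_P(r_n).
\end{equation}

\noindent\emph{Step 2: the slope of the score.} As $f_\lambda(u,\cdot)$ is nondecreasing and $u$-Lipschitz, we can write
\begin{equation}\label{slope}
S(h)=S(0)-Q(h)h,\qquad Q(h)=\sum_{i=1}^n\theta_i(h)\,w_iX_iX_i^\top,
\end{equation}
where $\theta_i(h)\in[0,1]$, and $\theta_i(h)=1$ if the $i$th term is clipped neither in $S(0)$ nor in $S(h)$.

Let $V_i=\norm{X_i}_2+|\xi_i|+1/(1-H(\tilde T_i))$, which is almost surely finite, and fix $M>1$. The $H(\tilde Y_j)$ are uniform, so w.p.a.1 at least $n/(2M)$ indices $j\notin J$ have $H(\tilde Y_j)>1-1/M$. They satisfy $Y_j=\tilde Y_j>\tilde Y_i$ whenever $V_i\le M$. Since $\tilde w_i\le1/\tilde R_i$ and $w_i\le1/R_i$, we obtain that, w.p.a.1,
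\begin{equation}\label{bulk}
\tilde w_i\le2M/n\ \text{ for all $i$ with }V_i\le M,\qquad w_i\le2M/n\ \text{ for all such }i\notin J.
\end{equation}
By \eqref{lambda}, a residual of size at most $M$ with weight at most $2M/n$ is not clipped when $n$ is large. So, w.p.a.1,
\begin{align*}
\norm{D_n}_2&\le\sum_{i:\,V_i>M}\tilde w_i\norm{X_i\xi_i}_2,\\
\sup_{\norm h_2\le1}\Big\lVert Q(h)-\sum_{i=1}^n\tilde w_iX_iX_i^\top\Big\rVert_{\rm op}
&\le M^2\norm{w-\tilde w}_1+\sum_{i:\,V_i>M\text{ or }i\in J}(w_i+\tilde w_i)\norm{X_i}_2^2.
\end{align*}
By Lemma \ref{weights}, the means of the right-hand sides are at most
\[
\E\big[\norm{X_1\xi_1}_21_{\{V_1>M\}}\big]\quad\text{and}\quad M^2\pi_\alpha(6+4\log n)+2\E\big[\norm{X_1}_2^21_{\{V_1>M\}}\big].
\]
Let $n\to\infty$ and then $M\to\infty$. With \eqref{stute} and \eqref{step1}, we get
\begin{equation}\label{step2}
S(0)=o_P(1),\qquad\sup_{\norm h_2\le1}\norm{Q(h)-\Sigma_X}_{\rm op}=o_P(1).
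\end{equation}

\noindent\emph{Step 3: conclusion.} By \eqref{slope} and \eqref{step2}, w.p.a.1 we have $z^\top S(z)<0$ for all unit vectors $z$. Since $t\mapsto z^\top S(tz)$ is nonincreasing, $S$ then has no zero outside the unit ball. So $\norm{\widehat\beta-\beta}_2\le1$ w.p.a.1, and $Q_n=Q(\widehat\beta-\beta)\xrightarrow{\P}\Sigma_X$. By \eqref{score} and \eqref{slope}, $Q_n(\widehat\beta-\beta)=S(0)$, and \eqref{step1} gives \eqref{exp}.

Under (W), $\max_i\sqrt{\tilde w_i}\,|\xi_i|/\lambda=O_P(n^{(\widehat\pi_{uc}-\pi_{uc}-\lambda_0)/2})\norm\xi_\infty=o_P(1)$, so $D_n=0$ w.p.a.1. If $\tau_{\tilde T_1}<\tau_{C_1}$, then (W) holds by Lemma \ref{weights}(iii). This proves Theorem \ref{expansion}. Under (B$'$) and (D), the right-hand side of \eqref{exp} is $U_n+o_P(n^{-1/2})$, and Theorem \ref{an} follows from \eqref{stute} and Slutsky's theorem. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{sec.sharp}

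We compare $\tilde w_i$ with the independent weights $w_i^*=\tilde\delta_i/(nK(\tilde T_i))$.

\begin{Lemma}\label{ideal}
Almost surely, $\E\big[\,|\tilde w_i-w_i^*|\mid X_i,\xi_i\big]\le4n^{-3/2}\,\Gamma(\tilde T_i)^{1/2}$.
\end{Lemma}

\begin{proof}
Condition on $(X_i,\xi_i)$ and let $t=\tilde T_i$, so that $H(t)<1$. Let $Z$ be $K(t)$ times the product $\tilde\Pi(t)$ computed without observation $i$. Then $\tilde w_i-w_i^*=w_i^*(Z-1)$, where the two factors are independent and $\E w_i^*=1/n$. It suffices to show that $\E|Z-1|\le4\sqrt\epsilon$, with $\epsilon=\Gamma(t)/n$.

On $(-\infty,t]$ the function $\Lambda=-\log K$ is continuous, because $H$ is. Among the clean observations other than $i$, let $R(s)$ count those with $\tilde Y_j\ge s$, and let $N(s)$ count those censored by time $s$. Then $N-\int R\,d\Lambda$ is a martingale with predictable variation $\int R\,d\Lambda$ \cite{Gill80}. With $\ell(r)=\log(1+1/r)$ and $\ell(0)=0$,
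\[
\log Z=\int_{-\infty}^t\ell(R)\,(dN-R\,d\Lambda)-\int_{-\infty}^t\big(1-R\,\ell(R)\big)\,d\Lambda.
\]
For $r\ge1$ we have $1/(r+1)\le\ell(r)\le\{r(r+1)\}^{-1/2}$. So $R\,\ell(R)^2$ and $1-R\,\ell(R)$ both lie in $[0,1/(R+1)]$. By \eqref{binom}, $\E[1/(R(s)+1)]\le1/\{n(1-H(s))\}$. Hence the second moment of the first integral and the mean of the second are at most $\epsilon$, and $\E|\log Z|\le\sqrt\epsilon+\epsilon$. Since $\E Z\le1$ by Lemma \ref{product},
\[
\E|Z-1|\le2\,\E(1-Z)_+\le2\min(1,\E|\log Z|)\le4\sqrt\epsilon.\qedhere
\]
\end{proof}

We pass from $D_n$ to $d_n$ by three replacements, each of which costs $o_P(n^{-1/2})$.

First, replace $\tilde w_i$ by $w_i^*$. If $V_i\le M$, then $w_i^*\le M/n$ because $K\ge1-H$. Together with \eqref{bulk}, this shows that w.p.a.1 the terms with $V_i\le M$ vanish both before and after the replacement. The other terms change by at most $\sum_{i:V_i>M}|\tilde w_i-w_i^*|\,\norm{X_i\xi_i}_2$ in total. By Lemma \ref{ideal}, this has mean at most
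\[
4n^{-1/2}\,\E\big[\norm{X_1\xi_1}_2\,\Gamma(\tilde T_1)^{1/2}1_{\{V_1>M\}}\big],
\]
and the expectation tends to $0$ as $M\to\infty$ by Assumption \ref{a.stute}.

Second, replace $\lambda$ by $\bar\lambda=n^{\lambda_0-\pi_{uc}/2}$. Condition (B$'$) implies $\sqrt n\,\pi_\alpha\to0$, so $\lambda/\bar\lambda-1=O_P(n^{-1/2}\log n)$. When $\lambda\ge\bar\lambda/2$,
\[
|g_\lambda(u,e)-g_{\bar\lambda}(u,e)|\le\tfrac12|\lambda-\bar\lambda|\sqrt u\,1_{\{\sqrt u|e|>\bar\lambda/4\}}\le8\,|\lambda/\bar\lambda-1|\,u^{3/2}e^2/\bar\lambda.
\]
The sum $\sum_i(w_i^*)^{3/2}\norm{X_i}_2\xi_i^2$ has mean $n^{-1/2}\E[\norm{X_1}_2\xi_1^2K(\tilde T_1)^{-1/2}]$. This expectation is finite by the Cauchy-Schwarz inequality, Assumption \ref{a.stute} and $\E\xi_1^2<\infty$. The last fact holds because Assumption \ref{a.dgp}(iv) gives $n\P(|\xi_1|>n^{1/3})\to0$. As $\sqrt n\,\bar\lambda\ge n^{\lambda_0}$, the total change is $O_P(n^{-1/2-\lambda_0}\log n)$.

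Third, replace the resulting sum $\sum_iX_ig_{\bar\lambda}(w_i^*,\xi_i)=\sum_iw_i^*\zeta_{ni}$ by its mean $d_n$. The terms are i.i.d., so
\[
n\,\E\Big\lVert\sum_{i=1}^nw_i^*\zeta_{ni}-d_n\Big\rVert_2^2\le\E\big[\norm{\zeta_{n1}}_2^2/K(\tilde T_1)\big]\to0
\]
by Assumption \ref{a.stute} and dominated convergence.

Thus $D_n=d_n+o_P(n^{-1/2})$, and (D) is equivalent to $\sqrt n\,d_n\to0$. By Theorem \ref{an}, it implies \eqref{clt}. Conversely, \eqref{clt} and \eqref{exp} give $\sqrt n\,U_n-\sqrt n\,d_n\xrightarrow{d}\mathcal N(0,\Sigma)$, which is also the limit of $\sqrt n\,U_n$. The deterministic sequence $\sqrt n\,d_n$ is therefore bounded, and any limit point $c$ satisfies $\mathcal N(-c,\Sigma)=\mathcal N(0,\Sigma)$. So $\sqrt n\,d_n\to0$. \qed

\end{document}
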